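\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Minimax Limits of Greenwood's Variance Estimator\\ on the Whole Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(\widetilde G_n\) be Greenwood's estimator multiplied by the sample size,
and let \(G\) be the asymptotic variance function of the Kaplan--Meier
estimator. Rodenkirchen proved a central limit theorem for
\(\widetilde G_n(t)\) at each fixed time with positive at-risk probability. We
determine how far this result can be made uniform over all such times.

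We assume independent right censoring, an absolutely continuous event time,
bounded \(G\), and at least one expected failure. For every such model and
sample size we give an explicit rate \(r_n\). Over the event-time densities
within a factor of two of the given one, no estimator of \(G\) has worst-case
supremum error of smaller order in probability than \(r_n\), even if the
censoring law is known. Greenwood's estimator attains this order. The constants
depend neither on the distributions nor on \(n\).

Under the same assumptions, integral tests give necessary and sufficient
conditions for uniform \(\sqrt n\)-consistency of \(\widetilde G_n\) and for its
functional central limit theorem. At a Koziol--Green law with censored fraction
\(p\), the rate is \(n^{-1/2}\) for \(p<1/4\), \((\log\log n/n)^{1/2}\) for
\(p=1/4\), and \(n^{-(1-2p)}\) for \(1/4<p<1/2\). The Kaplan--Meier process
itself converges at the \(\sqrt n\)-scale in all three cases.
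\end{abstract}

\section{Introduction}

Greenwood's formula estimates the variance of the Kaplan--Meier estimator
\(\widehat S_n(t)\) at every time \(t\). After multiplication by \(n\), the
estimator and its limit are
\[
\widetilde G_n(t)=\widehat S_n(t)^2\,\widetilde H_n(t),
\qquad
G(t)=S(t)^2\int_0^t\frac{d\Lambda}{y}.
\]
Here \(S=1-F\) is the survival function, \(\Lambda\) is the cumulative hazard,
and \(\widetilde H_n\) is the scaled sum in Greenwood's formula. The at-risk
probability is \(y=SK\), where \(K\) is the censoring survival function.

Rodenkirchen \cite[Corollary~11]{rod} showed that
\(\sqrt n\{\widetilde G_n(t)-G(t)\}\) is asymptotically linear and normal for
fixed \(t\) with \(y(t)>0\), and proposed uniform versions as an extension. On a
fixed interval where \(y\) is bounded below, the functional delta method
provides one. Greenwood's formula is, however, reported along the entire
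curve, including the part where few subjects remain. We ask what uniform
accuracy is possible there, for this estimator or any other.

For the Kaplan--Meier estimator itself, whole-line theory is well developed.
Gill \cite{gill} and Ying \cite{ying} proved weak convergence under
\(\int dF/K<\infty\). Einmahl and Koning \cite{ek} obtained Chibisov--O'Reilly
theorems for weighted censored-data processes, and Chen and Lo \cite{chenlo}
gave necessary and sufficient conditions for uniform rates. The closest
whole-line result on the variance function that we know is due to Dobler
\cite[Lemma~2.2]{dobler}. It gives uniform consistency of a plug-in covariance
estimator under \(\int dF/K<\infty\), without a rate. The integral
\(\int dF/K^3\) appears in Lemma~3.1 of that paper, in a sufficient condition for
consistency of the bootstrap version. Under positivity of the at-risk
probability, Cui and Papanicolaou \cite{cui} give concentration bounds for
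Greenwood's estimator, and Rodenkirchen \cite{rod2} estimates its variance. We
are not aware of an earlier whole-line minimax lower bound for \(G\).

Our main result, Theorem~\ref{thm:minimax}, identifies the local minimax error
in supremum norm, up to constant factors, as
\[
r_n=\sqrt{A(\tau_n)/n}+B(\tau_n).
\]
The time \(\tau_n\) is the point after which one failure is expected in the
sample. The term \(A\) is computed from \(dF/K^3\) before \(\tau_n\), and \(B\)
from \(dF/K\) after it. The theorem requires independent censoring, a density
for \(F\), bounded \(G\), and at least one expected failure. The minimax error
is taken over densities within a factor of two of that of \(F\), with \(K\)
known. No smoothness or regular variation is assumed, and \(K\) may have atoms.

Theorem~\ref{thm:test} then locates the exact boundary of the
\(\sqrt n\)-theory. If \(S\) decreases to zero on \(\{y>0\}\), Greenwood's
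estimator is uniformly \(\sqrt n\)-consistent if and only if
\[
\int_{\{y>0\}}\exp(-cK^3/S)\,d\Lambda<\infty
\]
for some \(c>0\). Its functional central limit theorem holds if and only if the
integral is finite for every \(c>0\). If \(S\) stays bounded away from zero,
both properties are equivalent to \(\int_{\{y>0\}}dF/K^3<\infty\). In
Example~\ref{ex:log} the pointwise variances of \cite{rod} are bounded and tend
to zero, yet no estimator attains the uniform rate \(n^{-1/2}\) throughout the
neighborhood.

The main difficulty in the lower bound is cancellation. Raising the hazard
lowers \(S^2\) and raises \(\int d\Lambda/y\), and the two effects can cancel at
first order. This happens at the median without censoring, where the variance
in \cite[Appendix~C]{rod} vanishes. We show that a perturbation at risk of
cancellation can be moved to earlier times without becoming easier to detect.
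Its effect is then visible at one of two evaluation times.

Several ideas come from elsewhere. Local benchmarks based on hard-to-distinguish
alternatives follow Donoho and Liu \cite{dl} and Cai and Low \cite{cl}. The
split into an \(L^2\) part and an \(L^1\) part has the form of Holmstedt's
formula \cite{holm}. The logarithmic weights in \(A\) are those familiar from
maxima of independent Gaussian variables; compare the distribution-dependent
bounds of Blanchard and Vor\'a\v cek \cite{bv}.

We first define the rate and prove the upper bound. We then construct the
alternatives for the lower bound and deduce the minimax theorem. The integral
tests and the examples come last.

\section{Setup, Assumptions, and Block Decomposition}
\subsection{Setup and Notation}

Let \(T\ge0\) be an event time with distribution function \(F=1-S\), and let
\(C\in[0,\infty]\) be a censoring time with \(K(t)=P(C\ge t)\). We observe \(n\)
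copies \((X_i,\Delta_i)\) of \(X=\min(T,C)\) and \(\Delta=\one\{T\le C\}\). Put
\[
y=SK,\qquad I=\{t\ge0:y(t)>0\},\qquad w=1/y,\qquad \|f\|=\sup_{t\in I}|f(t)|.
\]
All integrals in time are restricted to the interval \(I\). A finite horizon
\(\tau\) is covered by replacing \(C\) with \(\min(C,\tau)\). With
\(\Lambda=-\log S\), define
\[
h(t)=\int_0^tw\,d\Lambda,\qquad Q(t)=\int_0^tw^3\,d\Lambda,\qquad G=G_F=S^2h .
\]

Let \(Y_n(t)=\sum_i\one\{X_i\ge t\}\), \(y_n=Y_n/n\), and
\(N_n(t)=\sum_i\Delta_i\one\{X_i\le t\}\). Set \(q(j)=1/\{j(j-1)\}\) for
\(j\ge2\) and \(q(0)=q(1)=0\). The estimators and the error process are
\begin{gather*}
\widehat S_n(t)=\prod_{s\le t}\Bigl(1-\frac{\Delta N_n(s)}{Y_n(s)}\Bigr),
\qquad
\widetilde H_n(t)=n\int_0^tq(Y_n)\,dN_n,\\
\widetilde G_n=\widehat S_n^2\widetilde H_n,
\qquad
R_n=\widetilde G_n-G,
\end{gather*}
with \(0/0=0\). A failure with one subject at risk makes \(\widehat S_n\)
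zero, so \(\widetilde G_n\) agrees almost surely with the estimator in
\cite{rod}.

\subsection{Regularity Conditions}

\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(A1)] \textbf{Random censorship:}
Subjects are i.i.d., and \(T\) is independent of \(C\).
\item[(A2)] \textbf{Continuous event times:}
\(F\) has a density. In particular, failures are almost surely untied.
\item[(A3)] \textbf{Bounded variance function:}
\(\|G\|<\infty\). If this fails, every estimator with bounded paths, including
\(\widetilde G_n\), has infinite supremum error.
\item[(A4)] \textbf{One expected failure:}
\(nP(\Delta=1)\ge1\). In limit statements this means \(P(\Delta=1)>0\).
\end{enumerate}

These conditions are assumed throughout, except that
Sections~\ref{sec:prelim} and~\ref{sec:upper} need only \(P(\Delta=1)>0\) in
place of (A4). On compact subintervals of \(I\), the process
\(M_n=N_n-\int Y_n\,d\Lambda\) is a square-integrable martingale with predictable
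variation \(\int Y_n\,d\Lambda\) \cite{abgk}. We write \(Y\) and \(M\) for the
processes of one subject. We often use
\[
y\,d\Lambda=K\,dF,\qquad S^2w\,d\Lambda=dF/K,\qquad S^4w^3\,d\Lambda=dF/K^3 .
\]
The signs \(\lesssim\) and \(\gtrsim\) hide absolute constants, and
\(\lesssim_\delta\) hides a constant depending only on \(\delta\).

\subsection{The Rate and Its Block Representation}

Divide \(I\) into the blocks
\[
I_k=\{t\in I:2^{-k-1}<S(t)\le2^{-k}\},\qquad k\ge0 .
\]
Let \(k(u)\) be the index of the block containing \(u\). For nonempty \(I_k\),
put
\[
s_k=\min I_k,\qquad \omega_k=S(s_k)/K(s_k)^3=16^{-k}w(s_k)^3 .
\]
If \(I_{k+1}\ne\emptyset\), then \(I_k=[s_k,s_{k+1})\) has \(F\)-measure
\(2^{-k-1}\) and \(\Lambda\)-measure \(\log2\). Define
\begin{align*}
a_k(u)&=\int_{I_k\cap[0,u]}\frac{dF}{K^3},
& A_j(u)&=\sup_{\mathcal J}\Bigl\{\log(e|\mathcal J|)\min_{k\in\mathcal J}a_k(u)\Bigr\},\\
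b_k(u)&=\int_{I_k\cap(u,\infty)}\frac{dF}{K},
& B(u)&=\sup_kb_k(u),
\end{align*}
where \(\mathcal J\) ranges over the finite nonempty subsets of
\(\{j,j+1,\dots\}\). Write \(A(u)=A_0(u)\) and \(a_k=a_k(\infty)\). For
\(u\in I\), one obtains \(A(u)\) by multiplying the \(m\)th largest \(a_k(u)\) by
\(\log(em)\) and maximizing over \(m\). Since \(S\) varies by at most a factor
of two on a block, \(B(u)\le4\|G\|\).

The probability of an observed failure after \(u\) is
\[
D(u)=\int_{(u,\infty)}K\,dF\le y(u).
\]
For \(x>0\), let \(u_x=\min\{u\ge0:D(u)\le x\}\). Then
\(D(u_x)=\min\{x,D(0)\}\) and \(u_x\in I\). Put \(\tau_n=u_{1/n}\), so that
\(nD(\tau_n)=1\) by (A4). The rate is
\begin{equation}\label{eq:rate}
r_n=r_n(F)=\sqrt{A(\tau_n)/n}+B(\tau_n)\in(0,\infty).
\end{equation}

The censoring law is held fixed, and the event-time law ranges over
\[
\mathcal N(F)=\{F':F'\ll F,\ 1/2\le dF'/dF\le2\}.
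\]
Every \(F'\in\mathcal N(F)\) has the same interval \(I\) and satisfies
\(G_{F'}\le32G\). An \emph{estimator} is any function-valued statistic
\(\check G_n\) such that \(\|\check G_n-f\|\) is measurable for continuous \(f\).
It may depend on \(K\) and on the center \(F\).

\section{Minimax Theory of the Scaled Greenwood Estimator}

\subsection{Preliminary Results}\label{sec:prelim}

Monotonicity of \(K\) takes the place of a positivity assumption. The first
lemma collects its consequences.

\begin{lemma}[Deterministic bounds]\label{lem:det}\leavevmode
\begin{enumerate}
\item[(i)] For \(s\le t\) in \(I\), \(y(t)\le y(s)S(t)/S(s)\). For \(\beta>0\),
\(\int_0^tw^\beta d\Lambda\le w(t)^\beta/\beta\). Moreover,
\[
h\le w,\qquad h^3\le3Q\le w^3,\qquad
\Bigl(\int_0^tw^{3/2}d\Lambda\Bigr)^2\le\tfrac43Q(t).
\]
\item[(ii)] If \(I_{k+1}\ne\emptyset\), then \(\omega_k/2\le a_k\le\omega_{k+1}\).
\item[(iii)] Let \(u\le t\) be in \(I\), and put
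\(\ell(u)=\min\{1,\int_{(u,\infty)}d\Lambda\}\). Then
\[
\frac{D(u)}{K(u)^2}\le4B(u),\quad
G(u)\ell(u)\le6B(u),\quad
S(t)^2\{h(t)-h(u)\}\le6B(u).
\]
\item[(iv)] If primes refer to \(F'\in\mathcal N(F)\), then \(A'(u)\le18A(u)\)
and \(B'(u)\le6B(u)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim holds because \(K\) is nonincreasing. It says that
\(w(s)\le w(t)e^{\Lambda(s)-\Lambda(t)}\), and integration gives the second.
For the remaining bounds use \(h^3=3\int h^2w\,d\Lambda\), and
\(f^2=2\int fw^{3/2}d\Lambda\) for \(f=\int w^{3/2}d\Lambda\le\frac23w^{3/2}\).

(ii) On \(I_k\) we have \(K(s_{k+1})\le K\le K(s_k)\), and the block has
\(F\)-measure \(2^{-k-1}\).

(iii) The interval \(J=\{s\in I:s>u,\ S(s)>S(u)/2\}\) meets at most two blocks,
so \(\int_JdF/K\le2B(u)\). If \(I\) extends beyond \(J\), then \(J\) carries half
of the \(F\)-mass after \(u\). Since \(K\) is nonincreasing, in either case
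\[
D(u)\le2\int_JK\,dF\le2K(u)^2\int_J dF/K .
\]
Next, \(G(u)\le S(u)/K(u)\) by (i), whereas
\(\int_JdF/K\ge\ell(u)(\log2)S(u)/\{2K(u)\}\). Finally,
\[
S(t)^2\{h(t)-h(u)\}\le\sum_{k\le k(t)}4^{1+k-k(t)}b_k(u)\le6B(u).
\]

(iv) Since \(1/2\le S'/S\le2\), we have
\(I_k'\subseteq I_{k-1}\cup I_k\cup I_{k+1}\), with \(I_{-1}=\emptyset\). This
gives the bound on \(B'\). It also shows that if \(m\) indices satisfy
\(a_k'(u)\ge x\), then at least \(\lceil m/3\rceil\) satisfy \(a_k(u)\ge x/6\).
Now use \(\log(em)\le3\log(e\lceil m/3\rceil)\).
\end{proof}

\begin{lemma}[Concentration up to a deterministic time]\label{lem:conc}
Put \(\Phi_n(s)=\int_0^s|y_n-y|w^2d\Lambda\) for \(s\in I\). Then
\(\E\Phi_n(s)\le2\sqrt{Q(s)/n}\). There is an absolute constant \(L\ge12\) with
the following property. If \(x\ge1\) and \(ny(s)\ge Lx\), then with probability
at least \(1-6e^{-x}\) we have \(\widehat S_n(s)\le2S(s)\) and
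\[
\sup_{t\le s}\frac{|R_n(t)|}{S(t)^2}
\lesssim\sqrt{\frac{xQ(s)}n}+\frac{xw(s)^2}n+\Phi_n(s)
\lesssim\sqrt{\frac{xw(s)^3}n}.
\]
\end{lemma}

The proof uses standard martingale inequalities and is given in
Appendix~\ref{app:conc}.

\subsection{Error Control on the Whole Line}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
For each \(\delta\in(0,1)\) there is \(\mu>2\), depending only on \(\delta\), such
that the following holds with \(u=u_{\mu/n}\). If \(j=0\) or
\(1\le j\le k(u)-1\), then with probability at least \(1-\delta\),
\[
\sup_{t\in I,\ t\ge s_j}|R_n(t)|\lesssim_\delta\sqrt{A_j(u)/n}+B(u).
\]
\end{proposition}

\begin{proof}
Put \(x_*=\log(60/\delta)\), \(\mu=L(x_*+2)\), and \(\kappa=k(u)\). If \(u=0\),
then \(R_n(u)=0\) and \(\widehat S_n(u)=1\) almost surely, and only the third
step is needed. In the first two steps we may therefore assume
\(ny(u)\ge nD(u)=\mu\).

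\emph{Step 1: the blocks \(j\le k\le\kappa-2\).}
Rank these indices by decreasing \(a_{k+1}\), and let \(m_k=1,2,\dots\) be the
rank of \(k\). Since \(a_{k+1}=a_{k+1}(u)\), we have
\(a_{k+1}\log(em_k)\le A_j(u)\). Choose
\[
x_k=x_*+2\log\min\{m_k,\kappa-k\}.
\]
Then \(\sum_ke^{-x_k}\le4e^{-x_*}\). By Lemma~\ref{lem:det}(i),
\(ny(s_{k+1})\ge2^{\kappa-k-1}\mu\ge Lx_k\), so Lemma~\ref{lem:conc} applies with
\(s=s_{k+1}\) and \(x=x_k\). Outside an event of probability \(24e^{-x_*}\), it
gives for all these \(k\)
\[
\sup_{I_k}|R_n|\lesssim\sqrt{x_k\omega_{k+1}/n}
\lesssim\sqrt{x_ka_{k+1}/n}\lesssim_\delta\sqrt{A_j(u)/n}.
\]

\emph{Step 2: the last two blocks before \(u\).}
On \((I_{\kappa-1}\cup I_\kappa)\cap[0,u]\) we have \(S\le4S(u)\). If
\(\kappa\ge1\), Lemma~\ref{lem:det}(i) and (ii) give
\[
S(u)^4Q(u)\le\omega_{\kappa-1}/3+a_{\kappa-1}+a_\kappa(u)\le3A_j(u).
\]
If \(\kappa=0\), the left side is at most \(a_0(u)\). Also
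\(S(u)^2w(u)^2/n\le D(u)/K(u)^2\le4B(u)\). Apply Lemma~\ref{lem:conc} with
\(s=u\) and \(x=x_*\), and apply Markov's inequality to \(\Phi_n(u)\). Outside an
event of probability \(6e^{-x_*}+\delta/6\), the asserted bound holds on this
set and \(\widehat S_n(u)\le2S(u)\).

\emph{Step 3: times after \(u\).}
Let \(\pi(t)=S(t)/S(u)\), and let \(\widehat\pi(t)\) be the Kaplan--Meier product
over \((u,t]\). Then
\begin{align*}
\widetilde G_n(t)&=\widehat\pi(t)^2\widetilde G_n(u)
+\widehat S_n(t)^2\{\widetilde H_n(t)-\widetilde H_n(u)\},\\
G(t)&=\pi(t)^2G(u)+S(t)^2\{h(t)-h(u)\}.
\end{align*}
Define
\[
U=n\int_{(u,\infty)}q(Y_n)\,dN_n,\qquad
V=\min\Bigl\{1,\int_{(u,\infty)}\frac{dN_n}{Y_n}\Bigr\}.
\]
We have \(1-\widehat\pi\le V\) and \(1-\pi\le\ell(u)\). On the event
\(\widehat S_n(u)\le2S(u)\), therefore,
\begin{equation}\label{eq:tail}
\sup_{t\in I,\ t>u}|R_n(t)|\le|R_n(u)|+2G(u)\{V+\ell(u)\}+4S(u)^2U+6B(u).
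\end{equation}
Compensation gives \(\E V\le\ell(u)\), and \(G(u)\ell(u)\le6B(u)\).

To bound \(U\), let \(Z\) be binomial with parameters \(n\) and \(y\). The
elementary bound \(\E\prod_{i=1}^m(Z+i)^{-1}\le(ny)^{-m}\) implies
\begin{equation}\label{eq:binom}
\E(Z+1)^{-m}\le m!\,(ny)^{-m},\qquad m\ge1 .
\end{equation}
Now \(Zq(Z)\) is at most both \(3/(Z+1)\) and \(\one\{Z\ge2\}\), and
\(P(Z\ge2)\le(ny)^2\). Hence
\[
\E U\le3\int_{(u,\infty)}w\min\{1,(ny)^3\}\,d\Lambda .
\]
If \(I_{\kappa+2}\ne\emptyset\), then
\(y(s_{\kappa+2})\log2\le\int_{I_{\kappa+1}}y\,d\Lambda\le\mu/n\). Thus
\(ny\le6\mu2^{-i}\) on \(I_{\kappa+i}\) for \(i\ge2\). It follows that
\[
S(u)^2\E U\le3B(u)\sum_{i\ge0}4^{i+1}\min\{1,(6\mu2^{-i})^3\}
\lesssim\mu^2B(u).
\]
Apply Markov's inequality to \(U\) and \(V\) in \eqref{eq:tail}, each at level
\(\delta/6\). The exceptional probabilities in the three steps sum to at most
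\(30e^{-x_*}+\delta/2=\delta\).
\end{proof}

\subsection{Hazard Perturbations and the Lower Bound}

For a bounded, \(\Lambda\)-integrable function \(g>-1\) on \(I\), extended by
zero, put \(\Gamma(t)=\int_0^tg\,d\Lambda\). Let \(F_g\) have survival function
\(Se^{-\Gamma}\), and write \(G_g=G_{F_g}\). Then
\begin{equation}\label{eq:Gg}
\frac{dF_g}{dF}=(1+g)e^{-\Gamma},\qquad
\frac{G_g(t)}{S(t)^2}=e^{-2\Gamma(t)}\int_0^t(1+g)e^{\Gamma}w\,d\Lambda .
\end{equation}
Fix \(\eta\in(0,1]\). Call \(g\) \emph{\(\eta\)-admissible} if it vanishes
after some point of \(I\) and
\[
0\le g\le\eta/4,\qquad \gamma(g):=\int g\,d\Lambda\le\eta/4 .
\]
In that case \(3/4\le dF_g/dF\le4/3\). We measure the size of \(g\) by
\(\mathcal I(g)=\int g^2y\,d\Lambda\).

The next lemma is the usual mixture argument for lower bounds
\cite[Ch.~2]{tsy}, with the likelihood calculation for censored data.

\begin{lemma}[Testing bound]\label{lem:testing}
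Let \(g_1,\dots,g_m\) be \(\eta\)-admissible, with \(g_ig_j=0\) for \(i\ne j\), and
let \(g_0=0\). Suppose that \(n\mathcal I(g_i)\le\log(1+m/4)\) and
\(\|G_{g_i}-G\|\ge2\rho\) for \(1\le i\le m\). Then every estimator satisfies
\[
\max_{0\le i\le m}P_{F_{g_i}}\{\|\check G_n-G_{g_i}\|\ge\rho\}\ge3/8 .
\]
\end{lemma}

\begin{proof}
The likelihood ratio of one observation under \(F_g\) against \(F\) is
\(\mathcal L_g=\{1+g(X)\}^\Delta e^{-\Gamma(X)}\). For \(i\ne j\) we have
\(\mathcal L_{g_i}\mathcal L_{g_j}=\mathcal L_{g_i+g_j}\), which has mean one.
Also \(\mathcal L_g^2=\mathcal L_{2g+g^2}\exp(\int_0^Xg^2d\Lambda)\). Under
\(F_{2g+g^2}\), the at-risk probability at \(t\) is
\(y(t)\exp\{-2\Gamma(t)-\int_0^tg^2d\Lambda\}\). Fubini's theorem gives
\[
\E\mathcal L_g^2=1+\int g^2e^{-2\Gamma}y\,d\Lambda\le1+\mathcal I(g).
\]
Let \(\bar P\) be the average of the sample laws under
\(F_{g_1},\dots,F_{g_m}\). Then
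\[
\chi^2(\bar P,P_F)=m^{-2}\sum_{i=1}^m\{(\E\mathcal L_{g_i}^2)^n-1\}\le1/4,
\]
so their total variation distance is at most \(1/4\). For
\(\mathcal A=\{\|\check G_n-G\|<\rho\}\) this gives
\(P_F(\mathcal A^c)+\bar P(\mathcal A)\ge3/4\). On \(\mathcal A\) we have
\(\|\check G_n-G_{g_i}\|\ge\rho\) for all \(i\ge1\).
\end{proof}

We now deal with cancellation between the two factors of \(G\).

\begin{lemma}[Separation]\label{lem:sep}
Let \(g\) be \(\eta\)-admissible and let \(s\in I\).
\begin{enumerate}
\item[(i)] If \(g\) vanishes after \(s'\le s\), then
\[
\|G_g-G\|\ge\tfrac14\gamma(g)S(s)^2\{h(s)-h(s')\}.
\]
\item[(ii)] If \(g\) vanishes after \(s\), there is an \(\eta\)-admissible
\(\tilde g\) with \(\mathcal I(\tilde g)\le\mathcal I(g)\) and
\[
\|G_{\tilde g}-G\|\ge\frac{S(s)^2}{128}\int gw\,d\Lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(\gamma=\gamma(g)\le1/4\).

(i) By \eqref{eq:Gg}, the increment of \((G_g-G)/S^2\) from \(s'\) to \(s\) is
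exactly \(-(1-e^{-\gamma})\{h(s)-h(s')\}\). Its absolute value is at most
\(2\|G_g-G\|/S(s)^2\), and \(1-e^{-\gamma}\ge\gamma/2\).

(ii) Put \(W=\int gw\,d\Lambda\). If \(W\ge8\gamma h(s)\), take \(\tilde g=g\),
since
\[
\frac{G_g(s)-G(s)}{S(s)^2}\ge e^{-2\gamma}\{h(s)+W\}-h(s)
\ge\frac W2-2\gamma h(s)\ge\frac W4 .
\]

Suppose instead that \(W<8\gamma h(s)\). Choose \(s'<s\) with \(h(s')=h(s)/2\).
For \(t\le s'\), let \(\sigma(t)\) be the first time at which \(h\) equals
\(h(t)+h(s)/2\). Since \(h\) is continuous, \(\sigma\) carries the measure \(dh\)
on \([0,s']\) to \(dh\) on \([s',s]\). With \(f=g/w\), define
\[
\tilde g(t)=\tfrac12w(t)\{f(t)+f(\sigma(t))\}\quad(t\le s'),
\qquad \tilde g(t)=0\quad(t>s').
\]
Because \(\sigma(t)\ge t\) and \(w\) is nondecreasing,
\(0\le\tilde g\le\eta/4\). A change of variables and convexity give
\[
\gamma(\tilde g)=\tfrac12\int f\,dh=\tfrac12\gamma,\qquad
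\mathcal I(\tilde g)=\int(\tilde g/w)^2dh\le\tfrac12\int f^2dh
=\tfrac12\mathcal I(g).
\]
Part (i) yields
\(\|G_{\tilde g}-G\|\ge\gamma S(s)^2h(s)/16\ge S(s)^2W/128\).
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
There is an absolute constant \(c_0>0\) such that, for every \(\eta\in(0,1]\) and
every estimator, some \(\eta\)-admissible \(g\) satisfies
\[
P_{F_g}\{\|\check G_n-G_g\|\ge c_0\eta r_n\}\ge3/8 .
\]
\end{proposition}

\begin{proof}
Call a number \emph{unavoidable} if the assertion holds with that number in
place of \(r_n\) and some absolute constant in place of \(c_0\). It suffices to
show that \(B(\tau_n)\) and \(\sqrt{A(\tau_n)/n}\) are unavoidable.

Suppose that an \(\eta\)-admissible \(g\) vanishes outside one block \(I_k\) and
has \(n\mathcal I(g)\le1/16<\log(5/4)\). In Lemma~\ref{lem:sep}(ii) we can take
\(s\) with \(S(s)\ge2^{-k-1}\), and then
\(S(s)^2\int gw\,d\Lambda\ge\frac14\int g\,dF/K\). By Lemma~\ref{lem:testing}
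with \(m=1\),
\begin{equation}\label{eq:oneblock}
\eta^{-1}\int g\,dF/K\quad\text{is unavoidable.}
\end{equation}

\emph{Step 1: the tail.}
Choose \(k\) and \(s\in I_k\) such that \(J=I_k\cap(\tau_n,s]\) satisfies
\(\int_JdF/K\ge B(\tau_n)/2\). For \(g=(\eta/4)\one_J\) we have
\(n\mathcal I(g)\le nD(\tau_n)/16=1/16\). By \eqref{eq:oneblock}, \(B(\tau_n)\) is
unavoidable.

\emph{Step 2: one block before \(\tau_n\).}
Let \(\alpha=a_k(\tau_n)>0\). If \(\sqrt{n\alpha}\,K(\tau_n)^2<1\), then
Lemma~\ref{lem:det}(iii) gives
\(\sqrt{\alpha/n}\le D(\tau_n)/K(\tau_n)^2\le4B(\tau_n)\). Otherwise
\[
g=\frac{\eta}{4\sqrt{n\alpha}\,K^2}\,\one_{I_k\cap[0,\tau_n]}
\]
is \(\eta\)-admissible, with \(n\mathcal I(g)\le1/16\) and
\(\int g\,dF/K=(\eta/4)\sqrt{\alpha/n}\). In both cases \(\sqrt{\alpha/n}\) is
unavoidable.

\emph{Step 3: many blocks.}
Suppose \(A(\tau_n)>0\). Let \(\mathcal J\) attain the supremum defining it, and
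put \(\alpha=\min_{k\in\mathcal J}a_k(\tau_n)\). Step 2 covers the case
\(|\mathcal J|\le7\). Otherwise retain the
\(m=\lfloor|\mathcal J|/2\rfloor\ge4\) smallest indices in \(\mathcal J\), and put
\(x=\log(1+m/4)\). Each retained \(k\) satisfies \(k\le k(\tau_n)-m\). Hence
\(s_{k+3}\le\tau_n\) and
\[
ny(s_{k+1})\ge2^{m-1}ny(\tau_n)\ge2^{m-1}\ge x .
\]
The functions
\[
g_k=\frac\eta4\sqrt{\frac{xw(s_{k+1})}n}\,\one_{I_{k+1}}
\]
are therefore \(\eta\)-admissible. They are carried by disjoint blocks and
satisfy \(n\mathcal I(g_k)\le x\). Apply Lemma~\ref{lem:sep}(i) with
\(s'=s_{k+2}\) and \(s=s_{k+3}\). Since
\(h(s_{k+3})-h(s_{k+2})\ge w(s_{k+1})\log2\),
\[
\|G_{g_k}-G\|\gtrsim\eta\sqrt{x/n}\;4^{-k}w(s_{k+1})^{3/2}
\gtrsim\eta\sqrt{x\omega_{k+1}/n}\ge\eta\sqrt{x\alpha/n}.
\]
Finally \(x\alpha\gtrsim A(\tau_n)\), and Lemma~\ref{lem:testing} completes the
proof.
\end{proof}

\subsection{The Minimax Theorem and Consistency}

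\begin{theorem}[Local minimax error of Greenwood's estimator]\label{thm:minimax}
Suppose \textup{(A1)--(A4)} hold, and let \(r_n\) be given by \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] For each \(\delta\in(0,1)\) there is \(L_\delta<\infty\), depending only
on \(\delta\), such that
\[
\sup_{F'\in\mathcal N(F)}
P_{F'}\{\|\widetilde G_n-G_{F'}\|>L_\delta r_n\}\le\delta .
\]
\item[(ii)] With an absolute constant \(c_0>0\), every estimator, even one that
depends on \(F\) and \(K\), satisfies
\[
\sup_{F'\in\mathcal N(F)}
P_{F'}\{\|\check G_n-G_{F'}\|\ge c_0r_n\}\ge3/8 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition~\ref{prop:lower} with \(\eta=1\). For (i), apply
Proposition~\ref{prop:upper} to \(F'\) with \(j=0\), and let \(u\) be its cutoff.
Since \(D/2\le D'\le2D\), we have \(nD(u)\le2\mu\), and either \(u=0\) or
\(nD(u)\ge\mu/2>1\). Thus \(u\le\tau_n\). Lemma~\ref{lem:det}(iii) gives
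\[
B(u)\le B(\tau_n)+\int_u^{\tau_n}\frac{dF}K
\le B(\tau_n)+\frac{2\mu D(\tau_n)}{K(\tau_n)^2}\le(1+8\mu)B(\tau_n).
\]
Also \(A(u)\le A(\tau_n)\). By Lemma~\ref{lem:det}(iv),
\(\sqrt{A'(u)/n}+B'(u)\lesssim_\delta r_n\).
\end{proof}

The unfavorable law in part (ii) may change with \(n\). A standard category
argument produces a single law at which a given sequence of estimators fails to
improve the rate.

\begin{corollary}[A fixed unfavorable law]\label{cor:fixed}
Suppose \textup{(A1)--(A4)} hold. For every sequence of estimators and every
positive sequence \(\varepsilon_n\to0\), there is \(F'\in\mathcal N(F)\) such that
\[
P_{F'}\{\|\check G_n-G_{F'}\|>\varepsilon_nr_n\}>1/4
\qquad\text{for infinitely many }n .
\]
\end{corollary}

\begin{proof}
Give \(L^1(d\Lambda)\cap L^\infty(d\Lambda)\) the maximum of the two norms, and
let \(\mathcal B\) be its closed ball of radius \(1/8\) about zero. For
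\(g\in\mathcal B\) we have \(3/4\le dF_g/dF\le4/3\). By \eqref{eq:Gg} and (A3),
\(G_g\) is continuous in \(g\) for the supremum norm, and \(F_g\) is continuous in
total variation. Hence
\[
p_n(g)=P_{F_g}\{\|\check G_n-G_g\|>\varepsilon_nr_n(F)\}
\]
is lower semicontinuous. If the assertion fails, the closed sets
\(\{g\in\mathcal B:\sup_{n\ge j}p_n(g)\le1/4\}\) cover \(\mathcal B\). By Baire's
theorem, one of them contains a ball of the Banach space, with some center
\(g_0\) and radius \(\eta\in(0,1]\).

If \(g\) is \(\eta\)-admissible for \(F_{g_0}\), the perturbed law is
\(F_{g_0+(1+g_0)g}\), and its index lies in this ball.
Proposition~\ref{prop:lower} at \(F_{g_0}\) therefore forces
\(c_0\eta r_n(F_{g_0})\le\varepsilon_nr_n(F)\) for all large \(n\).

On the other hand, \(\mathcal N(F_{g_0})\) contains every \(1\)-admissible
perturbation of \(F\). Apply Proposition~\ref{prop:lower} at \(F\) and
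Theorem~\ref{thm:minimax}(i) at \(F_{g_0}\), both to \(\widetilde G_n\). This gives
\(c_0r_n(F)\le L_{1/4}r_n(F_{g_0})\) for large \(n\), contradicting
\(\varepsilon_n\to0\).
\end{proof}

Write \(S_*=\inf_IS\). There are finitely many nonempty blocks exactly when
\(S_*>0\).

\begin{corollary}[Uniform consistency]\label{cor:cons}
Under \textup{(A1)--(A4)}, \(r_n\to0\) if and only if \(S_*>0\) or \(S/K\to0\) at
the right end of \(I\).
\end{corollary}

\begin{proof}
Since \(\log(em)\le m\), we have \(A(\tau_n)\le\int_0^{\tau_n}dF/K^3\). If
\(S_*>0\), then \(\int dF/K<\infty\) by (A3). Thus \(B(\tau_n)\to0\), and
Lemma~\ref{lem:det}(iii) gives \(A(\tau_n)/n\le4B(\tau_n)\int dF/K\to0\).

If \(S_*=0\), then \(k(\tau_n)\to\infty\). We have
\(b_k(0)=\int_{I_k}(S/K)\,d\Lambda\), and \(S/K\le4b_{k+1}(0)\) on \(I_k\). Hence
\(B(\tau_n)\to0\) if and only if \(S/K\to0\). In that case
\(A(\tau_n)/n\le n^{-1}\int_0^{\tau_n}(S/K)^2dh\to0\), because
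\(h(\tau_n)\le w(\tau_n)\le n\).
\end{proof}

\section{From Finite-Sample Bounds to Limit Theorems}
\subsection{The Exact Range of the First-Order Theory}

By \cite[Corollary~11]{rod}, for each \(t\in I\),
\[
\sqrt nR_n(t)=n^{-1/2}\sum_{i=1}^n\phi_t(X_i,\Delta_i)+o_p(1),
\]
with the centered, square-integrable influence function
\begin{equation}\label{eq:phi}
\phi_t=S(t)^2\Bigl[\int_0^t\{w^2-2h(t)w\}\,dM-\int_0^tw^2(Y-y)\,d\Lambda\Bigr].
\end{equation}
The finite-dimensional distributions of \(\sqrt nR_n\) thus converge to those of
a centered Gaussian process \(\mathbb G\) with covariance \(\E\phi_s\phi_t\).
Write \(v_G(t)=\E\phi_t^2\). For \(c>0\), consider the condition
\begin{equation}\tag{\(T_c\)}
\begin{cases}
\displaystyle\int_I dF/K^3<\infty,&\text{if }S_*>0,\\[1em]
\displaystyle\int_I\exp(-cK^3/S)\,d\Lambda<\infty,&\text{if }S_*=0 .
\end{cases}
\end{equation}
Its second line has the form of the Chibisov--O'Reilly test for weighted
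empirical processes \cite{oreilly,ek}.

\begin{theorem}[Integral tests]\label{thm:test}
Suppose \textup{(A1)--(A4)} hold, with \(F\) and \(K\) fixed.
\begin{enumerate}
\item[(i)] If \((T_c)\) holds for some \(c>0\), then \(\sqrt n\|R_n\|=O_p(1)\).
\item[(ii)] If \((T_c)\) holds for no \(c>0\), then \(\sqrt n\|R_n\|\to\infty\) in
probability. Moreover, for every sequence of estimators there is a fixed
\(F'\in\mathcal N(F)\) under which \(\sqrt n\|\check G_n-G_{F'}\|\) is not
\(O_p(1)\).
\item[(iii)] The process \(\sqrt nR_n\) converges weakly in \(\ell^\infty(I)\) to a
tight limit if and only if \((T_c)\) holds for every \(c>0\). The limit is then a
version of \(\mathbb G\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the test and the rate.}
If \(S_*>0\), then \((T_c)\) is equivalent to \(A(\infty)<\infty\). Suppose
\(S_*=0\). All \(a_k\) are then positive and finite, and
Lemma~\ref{lem:det}(ii) gives
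\begin{equation}\label{eq:compare}
a_{k-1}/2\le S/K^3\le4a_{k+1}\qquad\text{on }I_k,\quad k\ge1 .
\end{equation}
Up to an absolute factor in \(c\), condition \((T_c)\) is thus the finiteness of
\(\Sigma_0(c)\), where \(\Sigma_j(c)=\sum_{k\ge j}e^{-c/a_k}\).

If \(A(\infty)<\infty\), then \(a_k\to0\) and the \(m\)th largest \(a_k\) is at
most \(A(\infty)/\log(em)\). Hence \(\Sigma_0(2A(\infty))<\infty\). Conversely,
suppose \(\Sigma_0(c)<\infty\). Then \(\sup_ka_k<\infty\), and any
\(\mathcal J\subseteq\{j,j+1,\dots\}\) with \(\min_{\mathcal J}a_k=\alpha\) has at
most \(\Sigma_j(c)e^{c/\alpha}\) elements. Thus
\begin{equation}\label{eq:Aj}
A_j(\infty)\le c+\bigl(\sup_ka_k\bigr)\log^+\{e\Sigma_j(c)\}.
\end{equation}

For either value of \(S_*\), therefore, \((T_c)\) holds for some \(c\) exactly when
\(A(\infty)<\infty\). By monotone convergence, \(A(\tau_n)\uparrow A(\infty)\).
By the Cauchy--Schwarz inequality,
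\begin{equation}\label{eq:BCS}
B(u)^2\le D(u)\sup_{k\ge k(u)}a_k .
\end{equation}
So \(\sqrt n\,r_n\) is bounded if \(A(\infty)<\infty\) and tends to infinity
otherwise. Theorem~\ref{thm:minimax} gives (i). Corollary~\ref{cor:fixed} with
\(\varepsilon_n=(\sqrt n\,r_n)^{-1/2}\) gives the second assertion of (ii).

\emph{Step 2: sufficiency in \textup{(iii)}.}
Fix \(s\in I\). On \([0,s]\), both \(\widehat S_n\) and
\(\int y_n^{-2}\,dN_n/n\) are Hadamard differentiable functions of the empirical
pair \((y_n,N_n/n)\) \cite[Ch.~20]{vdv}. The second differs from
\(\widetilde H_n\) by \(O_p(n^{-1})\) uniformly on \([0,s]\), because
\(0\le q(j)-j^{-2}\le2j^{-3}\) for \(j\ge2\). By Donsker's theorem and the delta
method, the \(\sqrt n\)-scaled errors of \(\widehat S_n\), \(\widetilde H_n\), and
\(\widetilde G_n\) converge jointly to tight limits on \([0,s]\).

We may now assume that \(I\) has no largest element. By the finite-partition
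criterion \cite[Theorem~18.14]{vdv}, it remains to make the oscillation of
\(\sqrt nR_n\) on \(I\cap[s,\infty)\) asymptotically small by the choice of \(s\).
Suppose \(S_*=0\), and fix \(j\) and \(\delta\). Since \(k(u_{\mu/n})\to\infty\),
Proposition~\ref{prop:upper} and \eqref{eq:BCS} show that, for large \(n\),
\[
\sqrt n\sup_{t\in I,\ t\ge s_j}|R_n(t)|\lesssim_\delta\sqrt{A_j(\infty)}
\]
with probability at least \(1-\delta\). If \((T_c)\) holds for every \(c\), then
\(A_j(\infty)\to0\) by \eqref{eq:Aj}, as required. The case \(S_*>0\) is treated
in Appendix~\ref{app:end}.

\emph{Step 3: necessity.}
We prove the following claim. If \(z>0\) and
\begin{equation}\label{eq:ball}
\inf_{\mathcal T\subseteq I\text{ finite}}
P\Bigl\{\max_{t\in\mathcal T}|\mathbb G(t)|\le z\Bigr\}>0,
\end{equation}
then \((T_c)\) holds with \(c\) an absolute multiple of \(z^2\).

The claim finishes the proof. If \(\sqrt n\|R_n\|\) does not tend to infinity in
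probability, the portmanteau theorem gives \eqref{eq:ball} for some \(z\). If
\(\sqrt nR_n\) has a tight weak limit, then \eqref{eq:ball} holds for every
\(z\), since a tight centered Gaussian element of a Banach space assigns positive
probability to every ball about zero.

Let \(g\) be bounded and vanish after some point of \(I\). On \(\{X\ge t\}\) no
failure precedes \(t\), and later martingale increments have conditional mean
zero. Hence \(\E\{Y(t)\int g\,dM\}=-y(t)\int_0^tg\,d\Lambda\), as in
\cite[Appendix~B]{rod}. Together with \eqref{eq:phi}, the martingale isometry,
and Fubini's theorem, this yields
\begin{equation}\label{eq:cov}
\E\Bigl(\phi_t\int g\,dM\Bigr)
=S(t)^2\int_0^tg(s)\{w(s)-h(s)-h(t)\}\,d\Lambda(s).
\end{equation}
The variance of \(\int g\,dM\) is \(\mathcal I(g)\).

Suppose \(S_*>0\). Take \(g=w\{w-h-h(t)\}\one_{[0,t]}\) in \eqref{eq:cov}. The
Cauchy--Schwarz inequality gives
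\[
v_G(t)\ge S_*^4\int_0^t\{w-h-h(t)\}^2\,dh .
\]
The left side is bounded by \eqref{eq:ball}, and \(h\) is bounded by (A3).
Therefore \(\int w^2dh<\infty\), which implies \((T_c)\).

Suppose \(S_*=0\). Put
\[
\xi_k=4^{-k}\Bigl\{\frac{\mathbb G(s_{k+3})}{S(s_{k+3})^2}
-\frac{\mathbb G(s_{k+2})}{S(s_{k+2})^2}\Bigr\}
=64\,\mathbb G(s_{k+3})-16\,\mathbb G(s_{k+2}),
\]
and let \(\xi_k^\circ\) be the same combination of the \(\phi_t\). The variable
\(\zeta_k=\int_{I_{k+1}}dM\) has variance at most \(y(s_{k+1})\). By
\eqref{eq:cov}, it is orthogonal to \(\xi_j^\circ\) for \(j\le k-2\), while
\[
|\E\xi_k^\circ\zeta_k|=4^{-k}(\log2)\{h(s_{k+3})-h(s_{k+2})\}
\gtrsim4^{-k}w(s_{k+1}).
\]
The squared \(L^2\)-distance from \(\xi_k^\circ\) to the span of
\(\{\xi_j^\circ:j\le k-2\}\) is therefore \(\gtrsim\omega_{k+1}\ge a_k\).
Equivalently, the conditional variance of \(\xi_k\) given \((\xi_j)_{j\le k-2}\) is
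at least \(c_1a_k\), with an absolute \(c_1>0\).

For a given variance, the normal probability of a symmetric interval is largest
at mean zero. Let \(\xi\) be standard normal. Successive conditioning along the
even indices, and separately along the odd indices, shows that each of the two
products
\[
\prod_kP\{|\xi|\le80z/\sqrt{c_1a_k}\}
\]
is at least the infimum in \eqref{eq:ball}. Hence
\(\sum_kP\{|\xi|>80z/\sqrt{c_1a_k}\}<\infty\). Since
\(P(|\xi|>x)\gtrsim e^{-x^2}\), we obtain \(\Sigma_0(6400z^2/c_1)<\infty\). The
claim follows from \eqref{eq:compare}.
\end{proof}

\subsection{Consequences for Specific Censoring Laws}

\begin{example}[The threshold at one quarter]\label{ex:KG}
Consider a Koziol--Green law \(K=S^\theta\) \cite{kg}, with censored fraction
\(p=\theta/(1+\theta)\). Then
\[
G=\frac{S^{1-\theta}-S^2}{1+\theta},\qquad
D=\frac{S^{1+\theta}}{1+\theta},\qquad
a_k\asymp2^{-k(1-3\theta)},
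\]
where constants may depend on \(\theta\). Condition (A3) holds exactly when
\(p\le1/2\). In that range \(S(\tau_n)\asymp n^{-1/(1+\theta)}\) and
\(B(\tau_n)\asymp n^{-(1-2p)}\). The number of blocks before \(\tau_n\) is of order
\(\log n\). Thus \(A(\tau_n)\) has order \(1\), \(\log\log n\), or
\(S(\tau_n)^{1-3\theta}\), according as \(\theta\) is below, at, or above \(1/3\).
Hence
\[
\boxed{
r_n\asymp
\begin{cases}
n^{-1/2},&0\le p<1/4,\\
(\log\log n/n)^{1/2},&p=1/4,\\
n^{-(1-2p)},&1/4<p\le1/2 .
\end{cases}}
\]
The functional central limit theorem for \(\widetilde G_n\) holds exactly when
\(p<1/4\). By contrast, the condition \(\int dF/K<\infty\) of \cite{gill,ying} for
\(\widehat S_n\) holds for all \(p<1/2\). At \(p=0\) the rate agrees with the
identity \(\widetilde G_n=\widehat S_n(1-\widehat S_n)\).
\end{example}

\begin{example}[Pointwise variances do not decide the question]\label{ex:log}
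Let \(S(t)=e^{-t}\) and \(K(t)^3=e^{-t}\{\log(e+t)\}^\alpha\), where
\(0<\alpha\le2\). This \(K\) is decreasing, with \(\int dF/K<\infty\) and
\(\int dF/K^3=\infty\). By \eqref{eq:phi}, Minkowski's inequality, and
Lemma~\ref{lem:det}(i),
\[
v_G(t)\lesssim S(t)^4w(t)^3=\{\log(e+t)\}^{-\alpha}\longrightarrow0 .
\]
The test integral is \(\int_0^\infty\exp[-c\{\log(e+t)\}^\alpha]\,dt\). For
\(\alpha>1\), the functional central limit theorem holds. For \(\alpha=1\), it
fails although \(\sqrt n\|R_n\|=O_p(1)\). For \(\alpha<1\), no estimator is
\(\sqrt n\)-consistent in supremum norm at every law in \(\mathcal N(F)\). In the
last case \(a_k\asymp\{\log(e+k)\}^{-\alpha}\) and \(k(\tau_n)\asymp\log n\), so
\eqref{eq:BCS} gives
\[
r_n\asymp n^{-1/2}(\log\log n)^{(1-\alpha)/2}.
\]
\end{example}

\begin{example}[Uniform entry and a moving horizon]
Let \(T\) be standard exponential and \(C=\min(U,1-\varepsilon)\), with \(U\)
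uniform on \([0,1]\) and \(0<\varepsilon\le1/2\). There are at most two blocks.
For large \(n\), the number \(z=1-\tau_n\) satisfies
\(z^2-\varepsilon^2\asymp1/n\), and we have \(A(\tau_n)\asymp z^{-2}\) and
\(B(\tau_n)\asymp\log(z/\varepsilon)\). Uniformly in \(\varepsilon\),
\[
r_n\asymp(1+n\varepsilon^2)^{-1/2}+\log\{1+1/(n\varepsilon^2)\}.
\]
Theorem~\ref{thm:minimax} allows \(\varepsilon\) to depend on \(n\). The local
minimax error on \([0,1-\varepsilon_n]\) therefore tends to zero exactly when
\(\varepsilon_n\sqrt n\to\infty\).
\end{example}

\section{Discussion}

Under (A1)--(A4), the pointwise limit theorem of \cite{rod} extends to the whole
observable range exactly when \((T_c)\) holds for every \(c\). When the test fails
for every \(c\), the loss of the \(\sqrt n\)-rate is a feature of the estimation
problem. Neither a modification of Greenwood's formula nor knowledge of the
censoring law improves the worst-case error over \(\mathcal N(F)\) by more than a
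constant factor.

We have not determined the best constants. The finite-sample lower bound is a
statement about a neighborhood, as any bound covering estimators that know its
center must be. The neighborhood imposes no smoothness, so faster rates in
smooth or parametric submodels are not excluded. Event-time distributions with
atoms are outside the scope of these results.

\appendix
\section{Technical Proof of the Concentration Bound}\label{app:conc}

We prove Lemma~\ref{lem:conc}. Since \(\E|y_n-y|\le\sqrt{y/n}\), the bound on
\(\E\Phi_n(s)\) follows from Lemma~\ref{lem:det}(i).

Two known inequalities are needed. First, for \(0<\varepsilon\le1\),
\begin{equation}\label{eq:ratio}
P\Bigl\{\sup_{t\le s}|y_n(t)/y(t)-1|>\varepsilon\Bigr\}
\le2e^{-ny(s)\varepsilon^2/3}.
\end{equation}
Indeed, \(y_n\) has the law of \(\mathbb U_n\circ y\), where \(\mathbb U_n\) is the
uniform empirical distribution function. Since \(\mathbb U_n(v)/v\) is a reverse
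martingale, Doob's inequality extends the binomial Chernoff bound to the
supremum \cite{wellner}. Second, let \(m\) be a martingale with \(m(0)=0\), jumps
bounded by \(\beta\), and \(\langle m\rangle(s)\le v\). Bernstein's inequality for
martingales \cite[Lemma~2.1]{vdg} gives
\begin{equation}\label{eq:bern}
P\Bigl\{\sup_{t\le s}|m(t)|>\sqrt{2vx}+2\beta x\Bigr\}\le2e^{-x}.
\end{equation}

Take \(\varepsilon=\sqrt{3xw(s)/n}\le1/2\) in \eqref{eq:ratio}. Outside an event
of probability \(2e^{-x}\), we have \(Y_n\ge ny/2\ge2\) on \([0,s]\) and
\begin{equation}\label{eq:Phi}
\Phi_n(s)\le\varepsilon h(s)\le\sqrt{3xw(s)^3/n}.
\end{equation}
For \(j\ge2\) let \(\psi(j)=-\log(1-1/j)\), so that \(1/j\le\psi(j)\le1/(j-1)\).
On \([0,s]\) define the martingales
\[
m_1=\int\psi(Y_n)\one\{y_n\ge y/2\}\,dM_n,\qquad
m_2=\int nq(Y_n)\one\{y_n\ge y/2\}\,dM_n .
\]
Their jumps are at most \(4w(s)/n\) and \(8w(s)^2/n\), respectively. Their
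predictable variations are at most \(8h(s)/n\) and \(32Q(s)/n\). On the event
just described,
\begin{align*}
\log(S/\widehat S_n)&=m_1+\int\{Y_n\psi(Y_n)-1\}\,d\Lambda,\\
\widetilde H_n-h&=m_2+\int\Bigl(\frac n{Y_n-1}-w\Bigr)d\Lambda .
\end{align*}
The two integrands are bounded in absolute value by \(4w/n\) and
\(4w^2(|y_n-y|+1/n)\). Apply \eqref{eq:bern} twice and use
Lemma~\ref{lem:det}(i). With probability at least \(1-6e^{-x}\), we obtain
\eqref{eq:Phi} together with
\begin{align*}
\sup_{[0,s]}|\log(\widehat S_n/S)|&\lesssim\sqrt{xh(s)/n}+xw(s)/n,\\
\sup_{[0,s]}|\widetilde H_n-h|&\lesssim\sqrt{xQ(s)/n}+xw(s)^2/n+\Phi_n(s).
\end{align*}
Since \(h\le w\) and \(xw(s)/n\le1/L\), the first supremum is at most \(\log2\) when
\(L\) is large enough. Now use
\[
\frac{|R_n|}{S^2}\le\Bigl(\frac{\widehat S_n}S\Bigr)^2|\widetilde H_n-h|
+h\,\Bigl|\Bigl(\frac{\widehat S_n}S\Bigr)^2-1\Bigr|
\]
with \(h^3\le3Q\) and \(h\le w\). This proves the first displayed inequality of
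the lemma. The second follows from \(3Q\le w^3\), \(xw(s)\le n\), and
\eqref{eq:Phi}. \qed

\section{Tightness at an Endpoint with Positive Survival}\label{app:end}

We complete Step 2 of Theorem~\ref{thm:test}. Suppose \(S_*>0\) and
\(\int dF/K^3<\infty\). Then \(\int w^3d\Lambda<\infty\). Recall that \(w\ge1\) and
that \(I\) has no largest element.

Consider the processes
\begin{align*}
\widehat S_n/S-1
&=-\int\frac{\widehat S_{n-}}S\,\frac{\one\{Y_n\ge1\}}{Y_n}\,dM_n
+\int\frac{\widehat S_{n-}}S\,\one\{Y_n=0\}\,d\Lambda,\\
\widetilde H_n-h&=\int nq(Y_n)\,dM_n+\int\{nY_nq(Y_n)-w\}\,d\Lambda .
\end{align*}
The first identity is integration by parts, and \(\widehat S_{n-}/S\le1/S_*\).
At each fixed time, \eqref{eq:binom} gives
\[
\E\frac{\one\{Y_n\ge1\}}{Y_n}\le\frac{2w}n,\qquad
\E\{n^2q(Y_n)^2Y_n\}\lesssim\frac{w^3}n .
\]
For the drift terms, \(P(Y_n=0)\le e^{-ny}\le\sqrt{w/n}\), and
\[
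\E|nY_nq(Y_n)-w|\lesssim\sqrt{w^3/n}.
\]
To check the last bound when \(ny\ge1\), apply the Cauchy--Schwarz inequality and
\eqref{eq:binom} to
\[
|nY_nq(Y_n)-w|\le3w\,\frac{|Y_n-ny|+1}{Y_n+1}.
\]
When \(ny<1\), the expectation is at most \(4w\le4\sqrt{w^3/n}\).

Let \(Z_n\) be either of the two processes. By Doob's inequality, uniformly in
\(n\),
\[
\sqrt n\,\E\sup_{t\in I,\ t\ge s}|Z_n(t)-Z_n(s)|
\lesssim\frac1{S_*}\Bigl\{\Bigl(\int_{(s,\infty)}w^3d\Lambda\Bigr)^{1/2}
+\int_{(s,\infty)}w^{3/2}d\Lambda\Bigr\}.
\]
The right side tends to zero as \(s\) increases through \(I\). Combined with the
convergence on each \([0,s]\), this shows that
\(\sqrt n(\widehat S_n/S-1,\widetilde H_n-h)\) has a tight weak limit in
\(\ell^\infty(I)^2\). Since \(S\) and \(h\) are bounded, the delta method for the
map \((f_1,f_2)\mapsto S^2f_1^2f_2\) gives weak convergence of \(\sqrt nR_n\).
\qed

\end{document}
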